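# On the Value of Linear Quadratic Zero-sum Games over General I.I.D. MIMO Fading: Sharp Pole Conditions for the Best and the Worst Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear quadratic (LQ) zero-sum difference game in which controllers and attackers reach the actuators of an unstable plant through multiple-input multiple-output (MIMO) fading channels. The fading is i.i.d. over time with finite second moments, and its law is otherwise arbitrary. Both sides know the controllers' current channel. We ask for which poles the game has a finite value once the attack weight is large enough, and we give three closed-form answers.

For plants whose poles on or outside the unit circle are simple, the value exists for *some* actuator matrix if and only if the poles satisfy a family of product inequalities in the rank outage probabilities of the channel. For the same plants, it exists for *every* actuator matrix that forms a stabilizable pair with the plant if and only if a water-filled version of the poles satisfies a family of sum inequalities in the channel's smallest expected ranks. If the unstable poles are also real, and there are at least as many receive antennas as states, the same inequalities without water-filling are sufficient and necessary for *every actuator matrix of full row rank*. The necessity of the first condition and the sufficiency of the other two need no assumption on pole multiplicities or on the poles being real. No realization of the channel has to make the plant controllable.

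## I. Introduction

In a wireless networked control system, remote controllers and malicious attackers transmit to the same actuators over a shared medium. Their conflict is naturally described by an LQ zero-sum game, whose value is the loss that the controllers can guarantee. Without fading, a finite value exists for a large attack weight whenever the plant matrix $A$ and the actuator matrix $B$ form a stabilizable pair [2]. Fading and random access replace $B$ by a random matrix $BH(k)$, whose range changes in every slot, and stabilizability of $(A,B)$ is then no longer enough.

Cai and Cao [1] formulated this game for a general fading law and related its value to a modified game algebraic Riccati equation (MGARE). They obtained a verifiable sufficient condition and showed that it is tight for a symmetric plant whose input matrix is either of full rank or zero. The problem without attackers was studied in [3].

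Exact thresholds are known for special channels. For a single erasure link, the critical arrival probability is determined by the largest pole when $B$ is invertible, and by the product of the unstable poles when $B$ has rank one [4]–[6]. Arya, Chiu and Ranade [7] treated a symmetric plant driven along one uniformly random direction, and found the threshold $\sum_i(1-r_i^{-2})=1$, where the $r_i$ are the unstable pole moduli. For parallel subchannels whose fading is not known in advance, joint design of the controller and the link leads to entropy and majorization conditions [8], [9].

These results leave two basic questions open for a general MIMO channel. Which plants can it support if the actuators are well designed? For which plants does the classical stabilizability assumption remain sufficient? We answer both in terms of two sequences attached to the fading law,

$$\pi_i=\Pr(\operatorname{rank}H<i),\qquad g_l=\min_{G}\ \mathbb E[\operatorname{rank}(GH)],$$

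where $G$ ranges over matrices with $l$ independent rows. Let $r_1\ge\dots\ge r_n>1$ be the unstable pole moduli. Call a design *feasible* if the game has a finite value for some attack weight. Our contributions are as follows.

- **Best actuators (Theorem 1).** Some $B$ is feasible only if $\prod_{i\le l}r_i^2\pi_i<1$ for all $l\le n$. The converse holds if each pole of modulus at least one has geometric multiplicity one.

- **Worst full-rank actuators (Theorem 2).** Suppose there are at least as many receive antennas as states. Every $B$ of full row rank is feasible if $\sum_{i\le l}(1-r_i^{-2})<g_l$ for all $l\le n$. The converse holds if the unstable poles are real and semisimple.

- **Worst stabilizing actuators (Theorem 3).** Every stabilizable pair $(A,B)$ is feasible if the same sum inequalities hold after the poles are water-filled onto $l$ streams. The converse holds if the poles of modulus at least one are simple. This covers complex poles and any number of receive antennas.

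Each converse holds for every fading law in our model, so all three conditions are sharp for every such channel. We also give tests for a fixed $B$ (Theorem 4). We do not determine the smallest attack weight at which the value exists.

*Notation.* The symbols $\preceq$ and $\prec$ denote the semidefinite order and its strict version, and $\|x\|_P^2=x^TPx$. Eigenvalues $\lambda_i(\cdot)$ are ordered by decreasing modulus, and singular values $\sigma_i(\cdot)$ decreasingly. The spectral radius is $\rho(\cdot)$. All matrices are real.

## II. System Model

### A. Dynamic Plant and Wireless Communication Model

We stack the controllers, the attackers and the actuators of [1]. The state $x(k)\in\mathbb R^S$ obeys

$$x(k+1)=Ax(k)+BH(k)u^c(k)+BH^a(k)u^a(k)+w(k),\tag{1}$$

with $x(0)$ constant. Here $N$ is the total number of receive antennas, and $B\in\mathbb R^{S\times N}$ collects the actuator gains. The matrices $H(k)$ and $H^a(k)$ have $N$ rows. They are the channels of the controllers and of the attackers, including any random access variables. The term $w(k)$ collects the plant and channel noise.

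**Assumption 1** *(Randomness).* The sequences $H(k)$, $H^a(k)$ and $w(k)$ are mutually independent. Each is i.i.d. over time with finite second moments. The noise has zero mean and covariance $W\succ0$.

Within a slot, the entries of $H(k)$ may be dependent in any way. We write $H$ and $H^a$ for generic realizations.

**Assumption 2** *(Unstable Plant).* We have $\rho(A)>1$.

The poles outside the unit circle are called unstable. Their moduli, with multiplicity, are $r_1\ge\dots\ge r_n>1$. We put $r_i=1$ for $i>n$, and $\mathcal M=r_1\cdots r_n$.

### B. Zero-sum Game Formulation

As in [1], both sides observe $\{x(t),BH(t):t\le k\}$ at time $k$. A policy is admissible if each action is a Borel function of these observations with norm at most $c_k(1+\max_{t\le k}\|x(t)\|)$, for some constants $c_k$. This makes all finite-horizon costs well defined and imposes no stability requirement.

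Given $Q,R^c,R^a\succ0$, the controllers minimize and the attackers maximize $J=\limsup_{K\to\infty}J_K$, where

$$J_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\left[\|x(k+1)\|_Q^2+\|u^c(k)\|_{R^c}^2-\|u^a(k)\|_{R^a}^2\right].$$

**Definition 1** *(Feasibility).* The game has a finite value if $\inf\sup J$ and $\sup\inf J$ are equal and finite. The pair $(A,B)$ is *feasible* if this happens for some $R^a\succ0$.

## III. Conditions for the Existence of Game Value

### A. Reduction to a Mean Projector

For $G\in\mathbb R^{p\times N}$, let $\Theta(G)$ be the expectation of the orthogonal projector of $\mathbb R^p$ onto $(\operatorname{range}GH)^\perp$. Then

$$0\preceq\Theta(G)\preceq I,\qquad \operatorname{Tr}\Theta(G)=p-\mathbb E[\operatorname{rank}(GH)].\tag{2}$$

A *subsystem* of dimension $p\ge1$ is a pair $(L,C)$ such that $L\in\mathbb R^{p\times S}$ has rank $p$ and $LA=CL$. The eigenvalues of $C$, counted with multiplicity, are among those of $A$.

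**Lemma 1** *(Alternative).* Exactly one of the following holds.

- (a) Some subsystem of dimension $S$ satisfies $C^T\Theta(LB)C\prec I$.
- (b) Some subsystem satisfies $C^T\Theta(LB)C\succeq I$.

*Proof:* See Appendix A.

**Lemma 2** *(Game Value).* In case (a), there is $\gamma_0>0$ such that, for all $R^a\succeq\gamma_0I$, the MGARE has a solution $P\succ0$ and the game has a stationary saddle point with value $\operatorname{Tr}(PW)$. In case (b), the upper and lower values are $+\infty$ for every $R^a$.

*Proof:* See Appendix B.

Feasibility is therefore equivalent to (a). In particular, it does not depend on $Q$, $R^c$, $W$ or the attackers' channel.

### B. Rank Profiles of the Fading Channel

**Definition 2** *(Rank Profiles).* For $i\ge1$ and $1\le l\le N$, let

$$\pi_i=\Pr(\operatorname{rank}H<i),\qquad g_l=\min\{\mathbb E[\operatorname{rank}(GH)]:G\in\mathbb R^{l\times N},\ \operatorname{rank}G=l\}.$$

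The minimum is attained, because the rows of $G$ may be taken orthonormal and the expected rank is lower semicontinuous by Fatou's lemma. Both sequences are nondecreasing. The $g_l$ are an analogue of the generalized Hamming weights of a code [10].

The next lemma produces the worst actuators. It gives a condition, in terms of $g$ alone, under which a prescribed spectrum is realized by a mean projector.

**Lemma 3** *(Mean Projector with Prescribed Spectrum).* Let $l\le N$ and $0<\omega_1\le\dots\le\omega_l$ satisfy

$$\sum_{i\le j}\omega_i>j-g_j\quad(1\le j<l),\qquad \sum_{i\le l}\omega_i=l-g_l.$$

Then there is $G\in\mathbb R^{l\times N}$ of rank $l$ with $\Theta(G)=\operatorname{diag}(\omega_1,\dots,\omega_l)$.

*Proof:* See Appendix D.

### C. Sufficient and Necessary Pole Conditions

**Theorem 1** *(Best Actuators).* If $(A,B)$ is feasible for some $B\in\mathbb R^{S\times N}$, then

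$$\prod_{i=1}^{l}r_i^2\,\pi_i<1,\qquad l=1,\dots,n.\tag{3}$$

Conversely, suppose that each pole of modulus at least one has geometric multiplicity one. Then (3) implies that $(A,B)$ is feasible for some $B$.

*Proof:* See Appendix E.

For such plants, the best actuators remove all dependence on the directions of the fading. Only the distribution of the rank remains.

**Theorem 2** *(Worst Full-rank Actuators).* Let $N\ge S$. If

$$\sum_{i=1}^{l}\left(1-r_i^{-2}\right)<g_l,\qquad l=1,\dots,n,\tag{4}$$

then $(A,B)$ is feasible for every $B$ of rank $S$. Conversely, if the unstable poles are real and semisimple and (4) fails, then $(A,B)$ is infeasible for some $B$ of rank $S$.

*Proof:* See Appendix F.

When $B$ has lower rank, several poles must share one stream. For each $l\ge1$, define the *water-filled poles* by

$$s_{l,i}=\max\{r_i,\theta_l\}\quad(1\le i\le l),\qquad \prod_{i=1}^l s_{l,i}=\mathcal M,\qquad\theta_l\ge r_l.\tag{5}$$

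The level $\theta_l$ exists and is unique, since the product is at most $\mathcal M$ at level $r_l$ and increases strictly above it. Note that $s_{1,1}=\mathcal M$, and that $s_{l,i}=r_i$ for $l\ge n$.

**Theorem 3** *(Worst Stabilizing Actuators).* If

$$\sum_{i=1}^{l}\left(1-s_{l,i}^{-2}\right)<g_l,\qquad l=1,\dots,\min\{n,N\},\tag{6}$$

then $(A,B)$ is feasible for every $B\in\mathbb R^{S\times N}$ such that $(A,B)$ is stabilizable. Conversely, if the poles of modulus at least one are simple and (6) fails, then there is $B$ such that $(A,B)$ is stabilizable but infeasible.

*Proof:* See Appendix G.

For plants with simple poles, Theorem 3 says exactly when the classical stabilizability assumption survives the fading.

### D. Verifiable Conditions for a Given Actuator Matrix

**Theorem 4** *(Fixed Design).* Consider all subsystems $(L,C)$ for which every eigenvalue of $C$ has modulus at least one, and let $p$ denote the dimension. The pair $(A,B)$ is feasible if each of them satisfies

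$$\sum_{i=1}^p\left(1-|\lambda_i(C)|^{-2}\right)<\mathbb E[\operatorname{rank}(LBH)].\tag{7}$$

It is feasible only if each of them satisfies

$$(\det C)^2\prod_{i=1}^p\Pr\big(\operatorname{rank}(LBH)<i\big)<1.\tag{8}$$

*Proof:* See Appendix F.

Both tests depend only on the row space of $L$, so they are finite lists when the poles are simple. Suppose that $A$ has only one pole of modulus at least one, with left eigenvector $y$. Then both reduce to the exact condition

$$r_1^2\Pr(y^TBH=0)<1.\tag{9}$$

### E. Comparison with Existing Literature

The sufficient condition of [1, Lemma 6] is $\rho(\mathbb E[\Pi A\otimes\Pi A])<1$, where $\Pi$ projects orthogonally onto $(\operatorname{range}BH)^\perp$. It uses the given coordinates, so it may certify particular designs outside (4), but it can also be very conservative.

For instance, let $A=\operatorname{diag}(r_1,r_2)$, let $B=I$, and let $H$ be a standard Gaussian vector. The positive map $X\mapsto\mathbb E[\Pi AXA^T\Pi]$ sends $\operatorname{diag}(1,0)$ to $r_1^2\operatorname{diag}(3/8,1/8)$. The condition of [1] therefore forces $r_1^2<8/3$. Condition (4) reads $r_1^{-2}+r_2^{-2}>1$, which allows arbitrarily large $r_1$ when $r_2$ is close to one.

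The threshold of [7] is the case $g_l\equiv1$ of (4). Theorem 1 is close in spirit to the co-design theorem of [9]. That theorem concerns continuous-time parallel subchannels, and its demands are the entropies of cyclic subsystems. In (3) the channel is an arbitrary random matrix known to the controllers, and the demands are the individual poles.

Our proofs adapt several known ideas.

- The uncontrollable part in the kernel decomposition of [1], which underlies $\Theta$, is Anderson's shorted operator [11].
- Lemma 1 is a nonlinear Perron–Frobenius argument [12]. A related regularized eigenvalue problem appears in [13].
- The Riccati iteration in Lemma 2 follows [1].
- Lemma 3 is a scaling result of the type proved by Barthe [14] and Forster [15]. The use of triangular scalings to prescribe a spectrum is taken from Franks [16].
- The graded scaling in Appendix E is the device of [8], [9].

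## IV. Application Examples and Tightness Analysis

**Example 1** *(Common Erasure).* Let $N=S$, and let $H$ be invertible with probability $\delta$ and zero otherwise. Then $\pi_i=1-\delta$ for $i\le S$, and $g_l=l\delta$. Both (3) and (4) become $\delta>1-r_1^{-2}$, while (6) becomes $\delta>1-\mathcal M^{-2}$. These are the two classical bounds in [5].

**Example 2** *(No Interference Among Controllers).* Let $N=S$, and let $H$ be block diagonal. Block $j$ is invertible with probability $\delta_j$ and zero otherwise. The blocks may be dependent.

A matrix $G$ of rank $l$ has $l$ independent columns, and $\operatorname{rank}(GH)$ is at least the number of them that lie in active blocks. Equality holds when $G$ selects coordinates. Hence $g_l$ is the sum of the $l$ smallest $\delta_j$, each repeated according to its block size. Theorem 2 gives the following.

**Corollary 1.** In Example 2, every invertible $B$ is feasible if $\min_j\delta_j>1-\rho(A)^{-2}$.

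**Remark 1** *(Unequal Access Probabilities).* Corollary 4 of [1] gives $\rho(\operatorname{diag}(\sqrt{1-\delta_j}\,I)A)<1$ as a sufficient condition for this example. Corollary 1 confirms it for equal probabilities. For unequal ones it can fail. Take two independent scalar blocks and

$$A=\begin{bmatrix}16&16\\-8&-8\end{bmatrix},\qquad B=I,\qquad (\delta_1,\delta_2)=(15/16,\ 3/4).$$

That spectral radius is zero. However, $r_1=8$ and $y=(1,1)^T$, so the left side of (9) equals one.

**Example 3** *(Nondegenerate Fading with Random Access).* Let an arbitrary access rule set some columns of $H$ to zero. Suppose that, given the access pattern, the other columns have a joint density. This includes Rayleigh and Rician fading with nonsingular correlation.

Every $G$ of rank $l$ then satisfies $\operatorname{rank}(GH)=\min\{l,\operatorname{rank}H\}$ almost surely, so $g_l=\sum_{i\le l}(1-\pi_i)$. Conditions (3), (4) and (6) become, respectively,

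$$\prod_{i\le l}\pi_i<\prod_{i\le l}r_i^{-2},\qquad \sum_{i\le l}\pi_i<\sum_{i\le l}r_i^{-2},\qquad \sum_{i\le l}\pi_i<\sum_{i\le l}s_{l,i}^{-2}.\tag{10}$$

**Corollary 2** *(Dimension-free Antenna Count).* In Example 3, let $m$ transmit antennas be always active. If $m\ge2\ln\mathcal M$, every stabilizable pair is feasible, whatever $S$ and $N$ are. If $m<2\ln\mathcal M$, then for all large $S=N$ some stabilizable pair with this value of $\mathcal M$ is infeasible.

*Proof:* Here $g_l=\min\{l,m\}$. The left side of (6) is less than $l$. It is also less than $2\ln\mathcal M$, because $1-s^{-2}<2\ln s$ for $s>1$. For the converse, let the poles be the roots of $z^S=\mathcal M$. At $l=S$, the left side of (6) is $S(1-\mathcal M^{-2/S})$, which tends to $2\ln\mathcal M$. ∎

**Remark 2** *(The Pole Hypotheses Cannot Be Dropped).* Take $N=S=2$.

- *Theorem 1.* If $A=rI$ and $H$ always has rank one, then (3) holds for all $r$. Taking traces in (a) shows that feasibility requires $r^2<2$.
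- *Theorem 2.* If $H$ is a fixed nonzero vector, then $g_1=0$ and (4) fails. If the poles are not real, every invertible $B$ makes $(A,BH)$ controllable, and is therefore feasible.
- *Theorem 3.* If $A=rI$, stabilizability forces $B$ to be invertible. In Example 1, the weaker condition (4) then suffices.

## V. Numerical Results

### A. The Three Thresholds

Consider two single-antenna controllers with Rayleigh fading, each active independently with probability $\delta=1-q$. Let $N=S=2$, and let the poles be $2$ and $\sqrt2$. Then $\pi_1=q^2$ and $\pi_2=q(2-q)$, and (10) gives the following thresholds, rounded to three decimals.

| Feasibility for | Binding inequality | Threshold on $\delta$ |
|---|---|---|
| some $B$ | $8q^3(2-q)<1$ | $0.570$ |
| every invertible $B$ | $2q<3/4$ | $0.625$ |
| every stabilizable $(A,B)$ | $8q^2<1$ | $0.646$ |

### B. The Six-dimensional Plant of Cai and Cao

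The matrix $A$ in [1, Section VI] is symmetric, has positive entries, and has $\rho(A)=1.6016$. Its entries lie within $0.055$ of $0.27$, so it is within $0.33$ in norm of a rank-one matrix. It therefore has only one pole of modulus at least one, and the corresponding eigenvector is positive.

In both three-controller configurations of [1, Section VI-B], $y^TBH$ vanishes, up to a null event, exactly when all controllers are silent. By (9), both have the exact threshold $1-\rho(A)^{-2/3}\approx0.2695$. The sufficient thresholds in [1] are about $0.61$ without interference and $0.2695$ with additional antennas. For this plant, the additional antennas do not change the true threshold.

## VI. Conclusion

For a general i.i.d. MIMO fading law, we have given sharp pole conditions for the LQ zero-sum game to have a finite value at large attack weight. Under the stated hypotheses on the poles, the best actuators are governed by the rank outage probabilities, and the worst ones by the smallest expected ranks.

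## Appendix

### A. Proof of Lemma 1

For $T\succeq0$, define $F(T)$ by

$$x^TF(T)x=\mathbb E\inf_u\|Ax+BHu\|_T^2.$$

The map $F$ is monotone and positively homogeneous. For every $L$ with $S$ columns,

$$F(L^TL)=A^TL^T\Theta(LB)LA.\tag{11}$$

It is continuous on positive definite matrices, by bounded convergence, since the rank of $T^{1/2}BH$ does not depend on $T\succ0$. Moreover, $F(T+\eta I)\to F(T)$ as $\eta\downarrow0$ for every $T\succeq0$. This follows from dominated convergence, because the infima over $u$ and $\eta$ commute.

By (11), (a) says that $F(T_1)\prec T_1$ for some $T_1\succ0$, and (b) implies that $F(T_0)\succeq T_0$ for some nonzero $T_0\succeq0$.

Conversely, such a $T_0$ yields (b). Write $T_0=L^TL$ with $L$ of full row rank. Since $\Theta(LB)\preceq I$, we have $A^TL^TLA\succeq L^TL$, so $\ker(LA)\subseteq\ker L$. The two kernels are equal by a dimension count. Hence $LA=CL$ for some $C$, and (11) gives (b).

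Suppose that both (a) and (b) hold. Choose $\kappa\in(0,1)$ with $F(T_1)\preceq\kappa T_1$, and the least $c>0$ with $T_0\preceq cT_1$. Then $T_0\preceq F(T_0)\preceq c\kappa T_1$, a contradiction.

Suppose now that (a) fails. For $\varepsilon>0$, apply Brouwer's theorem to the map $T\mapsto F(T+\varepsilon I)+\varepsilon I$, divided by its trace, on $\{T\succeq0:\operatorname{Tr}T=1\}$. This gives

$$F(T_\varepsilon+\varepsilon I)+\varepsilon I=\kappa_\varepsilon T_\varepsilon.$$

Thus $T_\varepsilon\succ0$ and $F(T_\varepsilon)\prec\kappa_\varepsilon T_\varepsilon$. Since (a) fails, $\kappa_\varepsilon>1$.

Let $T_\varepsilon\to T_0$ along a sequence $\varepsilon\to0$, and fix $\eta>0$. Eventually $T_\varepsilon+\varepsilon I\preceq T_0+\eta I$, so $T_\varepsilon\preceq F(T_0+\eta I)+\varepsilon I$. Letting $\varepsilon\to0$ and then $\eta\to0$ gives $T_0\preceq F(T_0)$ with $\operatorname{Tr}T_0=1$. ∎

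### B. Proof of Lemma 2

*Case (b).* Let the attackers stay silent. Since $H(k)$ is independent of $x(k)$, every control policy satisfies

$$\mathbb E\|Lx(k+1)\|^2\ge\mathbb E\|CLx(k)\|^2_{\Theta(LB)}+\operatorname{Tr}(LWL^T)\ge\mathbb E\|Lx(k)\|^2+\operatorname{Tr}(LWL^T).$$

The trace is positive, so $J=+\infty$.

*Case (a): solving the MGARE.* Put $B^c=BH$, $B^a=BH^a$ and $\beta=\mathbb E\|B^a\|^2$. For $P\succ0$, define

$$h_P(u,a)=\mathbb E_{B^a}\|Ax+B^cu+B^aa\|_P^2+\|u\|_{R^c}^2-\|a\|_{R^a}^2.$$

If $D_P=R^a-\mathbb E[(B^a)^TPB^a]\succ0$, this quadratic is strictly convex in $u$ and strictly concave in $a$. It has a unique saddle point $(u_P,a_P)$, which depends on $B^c$ and is linear in $x$. The MGARE of [1] is $P=f(P)$, where

$$x^Tf(P)x=\|x\|_Q^2+\mathbb E\,h_P(u_P,a_P).$$

The map $f$ is monotone, and $f(P)\succeq Q$ because the maximizer may choose $a=0$.

Take $T\succ0$ with $F(T)\prec T$. Define $F_t(T)$ as $F(T)$, with $t^{-1}\|u\|_{R^c}^2$ added inside the infimum. Then $F_t(T)\to F(T)$ as $t\to\infty$. Choose $t$ and $\varepsilon\in(0,1]$ with $(1+\varepsilon)F_t(T)+Q/t\preceq T$, and put $\bar P=tT$.

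Let $R^a\succeq\gamma_0I$, where $\gamma_0>2(1+1/\varepsilon)\beta\|\bar P\|$. For $Q\preceq P\preceq\bar P$, we have $D_P\succeq R^a/2$, and Young's inequality gives

$$h_P(u,a)\le(1+\varepsilon)\|Ax+B^cu\|_P^2+\|u\|_{R^c}^2.\tag{12}$$

Hence $f(\bar P)\preceq\bar P$, and the iterates $f^k(Q)$ increase to a limit $P\preceq\bar P$. The saddle values lie in $[0,2\|Ax\|^2_{\bar P}]$, so dominated convergence gives $P=f(P)$.

*Bounds on the actions.* Let $z=Ax+B^cu_P$. From $h_P(u_P,0)\le h_P(0,a_P)$ and (12),

$$\|z\|_P^2+\|u_P\|_{R^c}^2\le2\|Ax\|_{\bar P}^2.$$

Since $a_P=D_P^{-1}\mathbb E[B^a]^TPz$, it follows that

$$\|a_P\|_{R^a}^2\le2a_P^TD_Pa_P\le 8\beta\|\bar P\|\,\|Ax\|_{\bar P}^2/\gamma_0.$$

Both policies are therefore admissible. The matrix $\bar P$ does not depend on $\gamma_0$, so we may take $\gamma_0$ large enough that $\|a_P\|_{R^a}^2\le\frac12\|x\|_Q^2$.

*Saddle point.* If the controllers use $u_P$, the expected cost of stage $k$ is at most

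$$\mathbb E\|x(k)\|_{P-Q}^2-\mathbb E\|x(k+1)\|_{P-Q}^2+\operatorname{Tr}(PW).\tag{13}$$

Summing over $k$ gives $J\le\operatorname{Tr}(PW)$ against every attack.

If the attackers use $a_P$, the stage cost is at least (13). Together with the bound on $a_P$, this gives, against every control policy,

$$J_K\ge\operatorname{Tr}(PW)-\frac{\mathbb E\|x(K)\|_{P-Q}^2}{K},\qquad J_K\ge\frac1{2K}\sum_{k=1}^K\mathbb E\|x(k)\|_Q^2-\frac{\|x(0)\|_Q^2}{2K}.$$

If $\mathbb E\|x(K)\|^2\to\infty$, the second bound gives $J=+\infty$. Otherwise the first bound, along a subsequence, gives $J\ge\operatorname{Tr}(PW)$. ∎

### C. Classical Inequalities

**Weyl–Horn theorem** [17], [18]. Every $p\times p$ matrix satisfies

$$\prod_{i\le j}|\lambda_i|\le\prod_{i\le j}\sigma_i\quad(j<p),\qquad \prod_{i\le p}|\lambda_i|=\prod_{i\le p}\sigma_i.\tag{14}$$

Conversely, suppose that a list $\lambda_1,\dots,\lambda_p$, closed under conjugation, and numbers $\sigma_1\ge\dots\ge\sigma_p>0$ satisfy (14). Then some real matrix has these eigenvalues and singular values; see [19] for the real case. After an orthogonal similarity, this matrix has the form $\operatorname{diag}(\sigma)O$ with $O$ orthogonal.

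We also use two standard majorization facts for sequences of length $l$.

**(M1)** If $a,b$ are positive and nonincreasing, and $\prod_{i\le j}a_i\le\prod_{i\le j}b_i$ for all $j$, then $\sum a_i\le\sum b_i$. Indeed, $\sum(b_i-a_i)\ge\sum a_i\ln(b_i/a_i)\ge0$ by summation by parts.

**(M2)** If $a,b$ are nonnegative and nondecreasing, and $\sum_{i\le j}a_i\le\sum_{i\le j}b_i$ for all $j$, then $\prod a_i\le\prod b_i$. This is trivial if $a_1=0$. Otherwise $\sum\ln(a_i/b_i)\le\sum(a_i-b_i)/b_i\le0$ by summation by parts.

### D. Proof of Lemma 3

Let $G_0$ attain $g_l$, and let $\mathcal K=\ker\big((G_0H)^T\big)\subseteq\mathbb R^l$. Then $\mathbb E\dim\mathcal K=\sum_i\omega_i$.

If the columns of $V$ form a basis of a $j$-dimensional subspace $\mathcal V$, then $\dim(\mathcal K\cap\mathcal V)=j-\operatorname{rank}(V^TG_0H)$. Therefore

$$\mathbb E\dim(\mathcal K\cap\mathcal V)\le j-g_j.\tag{15}$$

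Let the columns of $Z$ be an orthonormal basis of $\mathcal K$. For upper triangular $X$ with positive diagonal, put

$$\psi(X)=\mathbb E\ln\det(Z^TX^TXZ)-\sum_{i=1}^l\omega_i\ln X_{ii}^2,$$

where an empty determinant equals one. The function $\psi$ is continuous, does not depend on the choice of $Z$, and satisfies $\psi(cX)=\psi(X)$ for $c>0$.

*The minimum is attained.* Normalize $\|X\|=1$ and write $X^TX=U\operatorname{diag}(y)U^T$, with $U$ orthogonal and $y_1\le\dots\le y_l=1$. Let

$$t_j=\ln(y_{j+1}/y_j),\qquad t=\sum_{j<l}t_j=-\ln y_1,\qquad \Omega_j=\sum_{i\le j}\omega_i.$$

The $X_{ii}$ are the eigenvalues of $X$, so (14) gives $\prod_{i\ge j}X_{ii}^2\le\prod_{i\ge j}y_i$ for every $j$. Since $\omega$ is positive and nondecreasing, summation by parts yields

$$\sum_i\omega_i\ln X_{ii}^2\le\sum_i\omega_i\ln y_i=-\sum_{j<l}\Omega_jt_j.\tag{16}$$

Consider a sequence of matrices $X$ along which $t\to\infty$. Pass to a subsequence with $U\to U_\infty$ and $t_j/t\to\tau_j$, so that $\tau_j\ge0$ and $\sum\tau_j=1$. Let $\mathcal V_j$ be the span of the first $j$ columns of $U_\infty$.

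Fix a realization of $\mathcal K$. Scan the rows of $U_\infty^TZ$ from the bottom upward, keeping each row that is independent of those below it. The kept rows form an index set $\Gamma$ with nonzero minor, and

$$|\Gamma\cap\{1,\dots,j\}|=\dim(\mathcal K\cap\mathcal V_j).$$

By the Cauchy–Binet formula,

$$\det(Z^TX^TXZ)\ge\det\big((U^TZ)_\Gamma\big)^2\prod_{i\in\Gamma}y_i.$$

The minor on the right has a nonzero limit. Hence

$$\liminf\ t^{-1}\ln\det(Z^TX^TXZ)\ge-\sum_{j<l}\tau_j\dim(\mathcal K\cap\mathcal V_j).$$

The quantities $t^{-1}\ln\det(Z^TX^TXZ)$ are bounded below by $-l$. Fatou's lemma, (15) and (16) now give

$$\liminf\ \psi(X)/t\ge\sum_{j<l}\tau_j\big(\Omega_j-(j-g_j)\big)>0.$$

Thus $t$ is bounded along any normalized minimizing sequence. A subsequence converges to an invertible upper triangular matrix $X$ with positive diagonal, which minimizes $\psi$.

*First-order condition.* Let $\Pi$ be the orthogonal projector onto $X\mathcal K$. For upper triangular $D$,

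$$\psi((I+\varepsilon D)X)-\psi(X)=2\varepsilon\operatorname{Tr}\big(D(\mathbb E\Pi-\operatorname{diag}(\omega))\big)+O(\varepsilon^2).$$

The expansion can be taken under the expectation because its remainder is uniform in $\mathcal K$. The linear term vanishes for every $D$. Since $\mathbb E\Pi$ is symmetric, $\mathbb E\Pi=\operatorname{diag}(\omega)$.

Finally, $G=X^{-T}G_0$ satisfies $\ker\big((GH)^T\big)=X\mathcal K$. Hence $\Theta(G)=\operatorname{diag}(\omega)$. ∎

### E. Proof of Theorem 1

*Necessity.* Let $(L,C)$ satisfy (a), and let $\nu_1\le\dots\le\nu_S$ be the eigenvalues of $\Theta=\Theta(LB)$.

We first show that $\sigma_i(C)^2\nu_i<1$. We may assume $\sigma_i(C)>0$. The span of the first $i$ left singular vectors of $C$ meets the span of the eigenvectors for $\nu_i,\dots,\nu_S$ in a unit vector $y$. Write $y=Cx$ with $\|x\|\le1/\sigma_i(C)$. Then

$$\nu_i\le y^T\Theta y<\|x\|^2\le\sigma_i(C)^{-2}.$$

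Next, let $E_j$ project onto the span of the eigenvectors for $\nu_1,\dots,\nu_j$. The trace of the product of $E_j$ with the projector onto $\operatorname{range}(LBH)$ is at most $\min\{j,\operatorname{rank}H\}$. Therefore

$$\sum_{i\le j}\nu_i=\operatorname{Tr}(E_j\Theta)\ge j-\mathbb E\min\{j,\operatorname{rank}H\}=\sum_{i\le j}\pi_i.$$

The matrix $C$ is similar to $A$, so (M2) and (14) give

$$\prod_{i\le l}|\lambda_i(A)|^2\pi_i\le\prod_{i\le l}\sigma_i(C)^2\nu_i<1,\qquad l=1,\dots,S.\tag{17}$$

*Sufficiency. Step 1: removing the stable poles.* Write $A=\operatorname{diag}(A_1,A_2)$ in suitable coordinates, where $A_2$ contains the poles inside the unit circle. A subsystem satisfying (b) has $C^TC\succeq I$, so $C$ and $A_2$ share no eigenvalue. If $L=[L_1,L_2]$, the equation $L_2A_2=CL_2$ forces $L_2=0$.

Feasibility thus depends only on $A_1$ and the corresponding rows of $B$. We may assume that $A$ is nonderogatory and that $|\lambda_i(A)|=r_i$ for all $i\le S$. Condition (3) extends to all $l\le S$, because the additional factors are at most one.

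*Step 2: aligning the channel.* For fixed $H$, almost every $G_0\in\mathbb R^{S\times N}$ has the following property: for each $j\le S$, the first $j$ rows of $G_0H$ have rank $\min\{j,\operatorname{rank}H\}$. By Fubini's theorem, some fixed $G_0$ has this property almost surely.

Let $G_\varepsilon=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{S-1})G_0$ and $d=\min\{S,\operatorname{rank}H\}$. The range of $G_0H$ has a basis matrix $\left[\begin{smallmatrix}I_d\\Y\end{smallmatrix}\right]$. The range of $G_\varepsilon H$ has a basis of the same form, with $Y_{ij}$ replaced by $\varepsilon^{d+i-j}Y_{ij}$. It therefore converges to the span of the first $d$ coordinate vectors. By bounded convergence,

$$\Theta(G_\varepsilon)\to\operatorname{diag}(\pi_1,\dots,\pi_S)\qquad(\varepsilon\to0).\tag{18}$$

*Step 3: shaping the plant.* Choose $\eta>0$ with $\prod_{i\le l}r_i^2(\pi_i+\eta)\le1$ for all $l\le S$. Put

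$$\sigma_i=(\pi_i+\eta)^{-1/2}\quad(i<S),\qquad \sigma_S=\frac{\mathcal M}{\sigma_1\cdots\sigma_{S-1}}\le(\pi_S+\eta)^{-1/2}.$$

These numbers are nonincreasing and satisfy (14) with the poles of $A$. There is thus a matrix $C=\operatorname{diag}(\sigma)O$ with the characteristic polynomial of $A$, and

$$C^T\operatorname{diag}(\pi)C=O^T\operatorname{diag}(\sigma_i^2\pi_i)O\prec I.\tag{19}$$

*Step 4: returning to $A$.* The matrix $C$ is a limit of matrices similar to $A$. To see this, write $C$, up to similarity, as a direct sum of companion matrices with ones on their subdiagonals. Fill the missing subdiagonal positions with a small nonzero number. The result is block triangular, so its characteristic polynomial is unchanged. It is also an unreduced Hessenberg matrix, hence nonderogatory, and so it is similar to $A$.

By (18) and (19), there are an invertible $L$ and $\varepsilon>0$ such that $C'=LAL^{-1}$ satisfies $C'^T\Theta(G_\varepsilon)C'\prec I$. Then $B=L^{-1}G_\varepsilon$ satisfies (a). ∎

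### F. Proof of Theorems 2 and 4

Suppose that $(A,B)$ is infeasible. Let $(L,C)$ be a subsystem of dimension $p$ satisfying (b), and let $\nu_1\le\dots\le\nu_p$ be the eigenvalues of $\Theta(LB)$. Then $C^TC\succeq I$ and $\Theta(LB)\succeq C^{-T}C^{-1}$, so

$$1\le|\lambda_i(C)|\le r_i,\qquad \nu_i\ge\sigma_i(C)^{-2}.\tag{20}$$

By (2) and Schur's inequality for $C^{-1}$,

$$p-\mathbb E[\operatorname{rank}(LBH)]\ge\sum_i\sigma_i(C)^{-2}\ge\sum_i|\lambda_i(C)|^{-2}.\tag{21}$$

*Theorem 4.* Inequality (21) contradicts (7), which proves sufficiency.

For necessity, let $(A,B)$ be feasible and let $(L,C)$ be any subsystem. If $(L',C')$ is a subsystem of $C$, then $(L'L,C')$ is a subsystem of $A$. Hence (b) fails for the plant $C$ with channel $LBH$ and identity actuator matrix. Applying (17) to that system with $l=p$ gives (8).

*Theorem 2, sufficiency.* If $B$ has rank $S$, then $LB$ has rank $p$. By (20) and (21), infeasibility implies

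$$g_p\le\sum_{i\le p}(1-r_i^{-2}).$$

This violates (4) at $l=\min\{p,n\}$, since $g$ is nondecreasing and $r_i=1$ for $i>n$.

*Theorem 2, necessity.* Let $l$ be the first index at which (4) fails. Put

$$c=\frac{l-g_l}{\sum_{i\le l}r_i^{-2}}\ge1,\qquad \omega_i=c\,r_i^{-2}.$$

For $j<l$, we have $\sum_{i\le j}\omega_i\ge\sum_{i\le j}r_i^{-2}>j-g_j$. Lemma 3 gives $G$ of rank $l$ with $\Theta(G)=\operatorname{diag}(\omega)$.

Let the rows of $L$ be independent left eigenvectors for $\lambda_1(A),\dots,\lambda_l(A)$, and let $C$ be the diagonal matrix of these poles. Complete $L$ to an invertible matrix $\hat L$, and complete $G$ to $\hat G\in\mathbb R^{S\times N}$ of rank $S$. Then $B=\hat L^{-1}\hat G$ has rank $S$ and $LB=G$. Since $C^T\Theta(G)C=cI$, case (b) holds. ∎

### G. Proof of Theorem 3

*Sufficiency.* Let $(A,B)$ be stabilizable but infeasible, and take $(L,C)$, $p$ and $\nu_i$ as at the start of Appendix F. Put $l=\operatorname{rank}(LB)\le N$. Then $l\ge1$, since otherwise the eigenvalues of $C$ would be uncontrollable poles of modulus at least one.

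The matrix $\Theta(LB)$ acts as the identity on $(\operatorname{range}LB)^\perp$, so $\nu_{l+1}=\dots=\nu_p=1$. Since $LB$ has $l$ independent rows, (2) gives

$$\sum_{i\le l}\nu_i=l-\mathbb E[\operatorname{rank}(LBH)]\le l-g_l.\tag{22}$$

For $0\le j<l$, (20) and (14) give

$$\prod_{i=j+1}^{l}\nu_i=\prod_{i=j+1}^{p}\nu_i\ge\prod_{i=j+1}^p\sigma_i(C)^{-2}\ge\prod_{i=j+1}^p|\lambda_i(C)|^{-2}\ge\prod_{i>j}r_i^{-2}.\tag{23}$$

We claim that

$$\prod_{i=j+1}^l\nu_i\ge\prod_{i=j+1}^l s_{l,i}^{-2},\qquad 0\le j<l.\tag{24}$$

Let $j_0<l$ be the number of indices with $r_i>\theta_l$. For $j\le j_0$, the right sides of (23) and (24) are equal by (5). For $j>j_0$, the geometric mean of $\nu_{j+1},\dots,\nu_l$ is at least that of $\nu_{j_0+1},\dots,\nu_l$. The latter is at least $\theta_l^{-2}$, by the case $j=j_0$. This proves (24).

Apply (M1) to the reversed sequences and use (22):

$$\sum_{i\le l}s_{l,i}^{-2}\le\sum_{i\le l}\nu_i\le l-g_l.$$

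If $l\le n$, this violates (6) at $l$. If $l>n$, it gives $\sum_{i\le n}(1-r_i^{-2})\ge g_l\ge g_n$, which violates (6) at $n$.

*Necessity.* Let $l$ be the first index at which (6) fails, and write $s_i=s_{l,i}$. For $j<l$ we have $\theta_j\ge\theta_l$, since otherwise

$$\mathcal M\ge\prod_{i\le j}s_{l,i}>\prod_{i\le j}s_{j,i}=\mathcal M.$$

Consequently,

$$\sum_{i\le j}s_i^{-2}\ge\sum_{i\le j}s_{j,i}^{-2}>j-g_j\qquad(j<l).$$

Put $c=(l-g_l)/\sum_{i\le l}s_i^{-2}\ge1$. Lemma 3 gives $G$ of rank $l$ with $\Theta(G)=c\operatorname{diag}(s_i^{-2})$. Append $n-l$ zero rows to $G$ to obtain $\hat G$, and let

$$\Sigma=\operatorname{diag}(s_1,\dots,s_l,1,\dots,1)\in\mathbb R^{n\times n}.$$

Then $\Theta(\hat G)=\operatorname{diag}(\Theta(G),I)\succeq\Sigma^{-2}$.

Since $s_i\ge r_i$ and $s_1\cdots s_l=\mathcal M$, the diagonal of $\Sigma$ satisfies (14) with the $n$ unstable poles. There is thus a real matrix $C=\Sigma O$ with these poles, and

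$$C^T\Theta(\hat G)C\succeq I.\tag{25}$$

The pair $(C,\hat G)$ is controllable. Indeed, suppose that $v^*C=\lambda v^*$ and $v^*\hat G=0$ for some $v\ne0$. The first $l$ entries of $v$ vanish, so

$$|\lambda|\,\|v\|=\|v^*\Sigma O\|=\|v\|.$$

This contradicts $|\lambda|>1$.

The unstable poles are simple, so $A=\operatorname{diag}(C,A_0)$ in suitable coordinates. The poles on the unit circle are also simple, so there is $B_0$ with $N$ columns such that $(A_0,B_0)$ is stabilizable. Take $B=\left[\begin{smallmatrix}\hat G\\B_0\end{smallmatrix}\right]$. The spectra of $C$ and $A_0$ are disjoint, so $(A,B)$ is stabilizable by the Hautus test. By (25), the subsystem $([I_n,0],C)$ satisfies (b). Hence $(A,B)$ is infeasible. ∎
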